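\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\up}{\mathrm{UP}}
\newcommand{\sharpp}{\#\mathrm{P}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\just}{\mathit{just}}
\newcommand{\eval}{\mathit{eval}}

\title{Deterministic and Bijective Inversions of the NP-Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NP-jump of a set is the satisfiability problem relativized to that set. In this article, we determine whether every sufficiently hard set is equivalent to a jump, as it is in computability theory by Friedberg's theorem. For polynomial-time Turing equivalence the answer is no, unconditionally: above every set there is one that is not a jump. For the equivalence that preserves the number of accepting computations the answer is yes: every set above a certain decidable set is a jump, and is even the jump of an oracle making $\up=\np$. Iterating this inversion gives an oracle relative to which the polynomial hierarchy is infinite and all its levels are unambiguous. As a consequence, no relativizing proof can derive a collapse of the hierarchy from a polynomial-time bijective faithful translation of constrained or rational default logic into Reiter default logic.
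\end{abstract}

\section{Introduction}

A translation between default logics is \emph{bijective faithful} when it matches the extensions of its input one to one with those of its output, and matched extensions agree on the original variables. Janhunen~\cite{janh} used such translations to compare fragments of Reiter default logic. Delgrande and Schaub~\cite{ds} translated constrained and rational default logic into Reiter default logic, but their translations may turn one extension into many.

Liberatore~\cite{libe} asked whether this multiplication can be avoided. He proved that avoiding it in polynomial time implies $\np^\np=\up^\np$: the second level of the polynomial hierarchy would be unambiguous. He also stated the result one would prefer, which is either an unconditional impossibility or a collapse of the hierarchy, and left it open.

The condition $\np^\np=\up^\np$ is the equality $\np=\up$ with satisfiability as an oracle. This is typical of default logic, whose definitions are built on top of consistency tests. If the underlying formulae are given access to an oracle $A$, these tests are queries to the relativized satisfiability problem $A'$, called the \emph{NP-jump} of $A$. A general question therefore lies behind the one about translations: are jumps special among oracles? If every sufficiently hard oracle is equivalent to a jump, whatever can be arranged at the first level of the hierarchy over hard oracles can also be arranged at the second.

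For the Turing jump, Friedberg~\cite{frie} proved that every set computing the halting problem is equivalent to a jump. Fenner~\cite{fenn} studied the question for polynomial-time Turing equivalence. He refuted inversion for the PSPACE-jump and the EXP-jump. For the NP-jump he refuted it under the assumption $\np=\mathrm{coNP}$, using the join of satisfiability with a generic set. We know of no earlier result that removes this assumption. In the opposite direction, particular oracle constructions have been carried to the higher levels by random restrictions, notably by Yao~\cite{yao}, H{\aa}stad~\cite{hast} and Ko~\cite{ko}.

The results of this article are shown in Table~\ref{results}. The first is that deterministic inversion fails, with no assumption and however hard the sets are. The second is that inversion becomes possible as soon as a reduction may guess, provided that exactly one guess is right. We call such reductions bijective, since they preserve the number of accepting computations. For every $X$ above a fixed decidable set we build an oracle $A$ such that
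\[
\sharpp^{\np^A}=\sharpp^X,\qquad
\up^{\np^A}=\up^X,\qquad
\Sigma_{k+1}^A=\Sigma_k^X \mbox{ for all } k\geq 1.
\]
The hierarchy and the counting classes of $X$ are thus moved up by exactly one level. No property of $X$ other than its hardness is used.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Jump & Equivalence & Invertible & Source\\ \hline
Turing & computable & yes, above the halting problem & \cite{frie}\\
PSPACE, EXP & polynomial time & no & \cite{fenn}\\
NP & polynomial time & no, if $\np=\mathrm{coNP}$ & \cite{fenn}\\ \hline
NP & polynomial time & no, above any set & Theorem~\ref{no}\\
NP & bijective & yes, above a decidable set & Theorem~\ref{yes}\\ \hline
\end{tabular}
\caption{Inversions of Jumps}
\label{results}
\end{table}

The new first level can moreover be made unambiguous. Repeating the inversion infinitely many times, we obtain an oracle for which the hierarchy is infinite and every level is unambiguous (Theorem~\ref{all}). The corresponding question for the first level alone appears in~\cite{fort,carl}. Over this oracle, the polynomial-time translations into Reiter default logic that Liberatore asked about exist (Theorem~\ref{defaults}). Neither of the two negative results he hoped for can therefore be proved by a relativizing argument. Whether the translations exist without an oracle is not decided here.

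\section{Definitions}

\subsection{Jumps}

Sets are sets of binary strings, and $X\oplus Y=\{0x\mid x\in X\}\cup\{1y\mid y\in Y\}$. Formulae are built from variables, truth constants, the usual connectives, and a further connective $O$ that takes any number of arguments. \emph{Over} a set $A$, the formula $O(F_1,\ldots,F_r)$ is true when the string of the truth values of its arguments is in $A$.

We identify a formula with its binary encoding, and assume that the occurrences of $O$ in $F$ and their arguments number at most $|F|$ in total. Strings that are not formulae count as unsatisfiable.

\begin{definition}[Jump]
The jump $A'$ of $A$ is the set of the formulae that are satisfiable over $A$. Its iterations are $A^{(0)}=A$ and $A^{(k+1)}=(A^{(k)})'$.
\end{definition}

The Cook--Levin theorem holds in the following form, with $O$ expressing the oracle queries.

\begin{property}\label{cook}
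Fix a nondeterministic polynomial-time oracle machine. Given a string $w$ and a number $r$ in unary, one can write in polynomial time a formula $\varphi(u,v)$ with $|u|=r$ such that, for every $A$, the machine with oracle $A$ accepts $(w,u)$ if and only if some value of $v$ makes $\varphi(u,v)$ true over $A$.
\end{property}

In particular, $A'$ is many-one complete for $\np^A$. The levels of the polynomial hierarchy are $\Sigma_{k+1}^A=\np^{A^{(k)}}$. The class $\sharpp^A$ consists of the functions that count the accepting computations of an $\np^A$ machine, and $\up^A$ of the sets whose characteristic function is in $\sharpp^A$. Level $k+1$ is \emph{unambiguous} over $A$ if $\np^{A^{(k)}}=\up^{A^{(k)}}$.

\subsection{Reductions}

We write $X\leq Y$ if $X\in\p^Y$, and then say that $Y$ is \emph{above} $X$. We write $X\equiv Y$ if each set is above the other. The second reduction we use is the unambiguous version of Long's strong nondeterministic reduction~\cite{long}.

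\begin{definition}[Bijective Reduction]
We write $X\leq_U Y$ if both $X$ and its complement are in $\up^Y$, and $X\equiv_U Y$ if $X\leq_U Y$ and $Y\leq_U X$.
\end{definition}

The name is justified by a well-known fact, which also shows that $\leq_U$ is transitive.

\begin{lemma}\label{count}
$X\leq_U Y$ if and only if $\sharpp^X\subseteq\sharpp^Y$. In this case $\up^X\subseteq\up^Y$, $\np^X\subseteq\np^Y$ and $X'\leq Y'$.
\end{lemma}

\begin{proof}
If $X\leq_U Y$, replace each query to $X$ by a guess of its answer and of the unique computation confirming it. The accepting computations of the new machine are in bijection with those of the old one. Conversely, the characteristic functions of $X$ and of its complement are in $\sharpp^X$. The other claims follow from the inclusion of the counting classes.
\end{proof}

\subsection{Default Logics}

Default logics are only needed in Section~\ref{translations}. We follow the operational presentation used in~\cite{libe}, with consistency and deductive closure $Cn$ taken over a set $A$. The case $A=\emptyset$ is ordinary propositional default logic.

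A default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\alpha$, justification $\just(d)=\beta$ and consequence $\cons(d)=\gamma$. A theory $\langle D,W\rangle$ consists of a finite set of defaults and a consistent formula. A \emph{process} is a sequence $\Pi$ of distinct defaults such that $E=Cn(\{W\}\cup\cons(\Pi))$ is consistent and each precondition follows from $W$ and the earlier consequences. The set $E$ is an \emph{extension} under the following conditions.

\begin{description}
\item[Reiter:] each justification in $\Pi$ is consistent with $E$, and no other default has its precondition in $E$ and its justification consistent with $E$.
\item[Rational:] $E\cup\just(\Pi)$ is consistent, and no other default has its precondition in $E$ and its justification consistent with $E\cup\just(\Pi)$.
\item[Constrained:] $E\cup\just(\Pi)$ is consistent, and appending a default to $\Pi$ never gives another process with this property.
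\end{description}

A translation maps each theory to a theory on a possibly larger alphabet. It is \emph{bijective faithful} if restriction to the formulae on the original alphabet is a bijection from the extensions of the output to those of the input. A polynomial-time translation over $A$ may query $A$, but the ones we build do not.

\section{Deterministic Inversions}

In this section we show that, for every $Z$, there is a set $G$ such that no jump lies between $G$ and $G\oplus Z$. As in Fenner's work, $G$ is built by finite extensions.

The difficulty is that a formula can only verify the positive answers that a reduction receives from $A'$. It therefore cannot read $G$ directly. The census technique~\cite{maha,imme,szel} overcomes this when a suitable total is known in advance. In our case, a single sum allows reading a group of bits of $G$ that is twice as long as the sum. We store in these bits the sums of two further groups, and so on. Starting from one number, a short formula can then reach exponentially many bits of $G$.

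Fix $Z$. A \emph{candidate} is a pair $(M,N)$ of deterministic oracle machines with polynomial clocks. Given $G$, let $A[G]$ be the set of strings $u$ such that $M^{G\oplus Z}$ accepts the variable-free formula $O(u)$. The candidate \emph{works on} $G$ if $M^{G\oplus Z}$ decides $A[G]'$ and $N^{A[G]'}$ decides $G$. If $N$ and $M$ witness $G\leq A'\leq G\oplus Z$, then $A=A[G]$ and the candidate works on $G$.

\subsection{Values of Strings}

Assume that a candidate works on every set that agrees with a finite assignment $\sigma$ of truth values to strings. We keep this assumption until it is refuted in Lemma~\ref{tree}.

Let $n$ be large, and in particular larger than the lengths of the strings assigned by $\sigma$. For $S\subseteq\{0,1\}^n$, let $G_S$ consist of $S$ and the strings that $\sigma$ makes true. By adding dummy queries, we may suppose that on inputs of length $n$ the machine $N$ always asks exactly $p\geq4$ queries, where $p$ is polynomial in $n$.

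Let $x\in\{0,1\}^n$. A sequence $a\in\{0,1\}^p$ is \emph{certified} for $x$ under $S$ if, when $N$ is run on $x$ with answers $a$, every query answered $1$ is in $A[G_S]'$. This can be verified nondeterministically with oracle $A[G_S]$. The \emph{value} $v_S(x)$ is the sequence of the correct answers. We read sequences as binary numbers, with the first answer most significant. The following observation is standard~\cite{kren}.

\begin{lemma}\label{max}
$v_S(x)$ is the largest sequence that is certified for $x$ under $S$.
\end{lemma}

\begin{proof}
The correct sequence is certified. A larger one has a $1$ at the first place where the two differ. The query asked there is the same in both runs, and its correct answer is $0$.
\end{proof}

Let $v^0(x)=v_\emptyset(x)$ and $v^1(x)=v_{\{x\}}(x)$. These numbers differ, because $N$ rejects $x$ with the first sequence and accepts it with the second. The next lemma gives many strings that do not affect each other's values. Set $h=\lfloor n/3\rfloor$ and $k=2^h+4p(2^h-1)$, and regard the numbers below $k$ as vectors of $n$ bits.

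\begin{lemma}\label{indep}
There is an affine map $f$ on $GF(2)^n$ such that $I=\{f(i)\mid 0\leq i<k\}$ has $k$ elements and, for all $S\subseteq I$ and $x\in I$, the value $v_S(x)$ is $v^1(x)$ if $x\in S$ and $v^0(x)$ otherwise.
\end{lemma}

\begin{proof}
The value $v_S(x)$ is computed by running $N$ and answering its queries with $M^{G_S\oplus Z}$. This reads at most $q$ bits of $G_S$, where $q$ is polynomial in $n$. Let $Q(x)$ be the set of the at most $2q$ strings read when $S=\emptyset$ or $S=\{x\}$.

For a uniformly random affine map and $i\neq j$, the strings $f(i)$ and $f(j)$ are independent and uniform. The probability that $f(j)\in Q(f(i))\cup\{f(i)\}$ for some $i\neq j$ is therefore at most $k^2(2q+1)2^{-n}$, which is less than $1$ for large $n$. Take an $f$ for which this does not happen. For $x\in I$, the computation of $v_{S\cap\{x\}}(x)$ reads no other element of $I$, and so it coincides with the computation of $v_S(x)$.
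\end{proof}

\subsection{The Tree of Sums}

\begin{lemma}\label{tree}
No candidate works on all sets that agree with a finite assignment.
\end{lemma}

\begin{proof}
Assume the contrary, and use the notation above. Distribute the strings $f(0),\ldots,f(k-1)$ in breadth-first order over a complete binary tree of height $h$, giving $4p$ strings to each internal node and one to each leaf. The strings of a node can be computed in polynomial time from $f$ and the node.

For $S\subseteq I$, the \emph{sum} of a node is the sum of the values of its strings. It can be written in $2p$ bits because $4p\leq2^p$. By Lemma~\ref{indep}, it only depends on which strings of that node are in $S$. We can therefore define $S$ from the leaves up:
\begin{enumerate}
\item the string of a leaf is put in $S$ or left out, whichever gives it the smaller value;
\item the $4p$ membership bits of an internal node spell the sums of its two children.
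\end{enumerate}

The following nondeterministic test takes as input $f$ and the sum $t_0$ of the root under $S$. It guesses a branch and descends it, keeping a number $t$ that is initially $t_0$.

\begin{description}
\item[At an internal node,] it guesses a sequence $a_x$ for each string $x$ of the node. It verifies that these sequences are certified and add up to $t$. It then runs $N$ on each $x$ with answers $a_x$, reads the $4p$ outputs as two numbers, and replaces $t$ with the number for the next node of the branch.
\item[At the leaf,] it guesses a sequence for the string of the leaf, and accepts if this sequence is certified and larger than $t$.
\end{description}

By Property~\ref{cook}, there is a formula $F$ of size polynomial in $n$ that is satisfiable over an oracle exactly when the test accepts with that oracle.

Consider the oracle $A[G_S]$, and suppose that $t$ is the sum of the current internal node. By Lemma~\ref{max}, certified sequences add up to $t$ if and only if each of them is the correct one. The outputs of $N$ are then the membership bits of $S$, and the new $t$ is the sum of the next node. By induction, the leaf is reached with $t$ equal to its value. No larger sequence is certified, so $F\notin A[G_S]'$.

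Now let $S_x$ be $S$ with the membership of a single leaf string $x$ reversed. By Lemma~\ref{indep} the value of $x$ increases, while the values of the other strings of $I$ do not change. With oracle $A[G_{S_x}]$, the test can reach the leaf of $x$ with $t$ equal to the old value of $x$, and then accept. Hence $F\in A[G_{S_x}]'$.

The machine $M$ thus rejects $F$ with oracle $G_S\oplus Z$ and accepts it with each oracle $G_{S_x}\oplus Z$. In the first run it must query all $2^h$ leaf strings. This is impossible for large $n$, since its running time on $F$ is polynomial in $n$.
\end{proof}

\begin{theorem}\label{no}
For every set $Z$ there is a set $G$, computable from $Z$, such that no set $A$ satisfies $G\leq A'\leq G\oplus Z$.
\end{theorem}

\begin{proof}
If a candidate does not work on a set, one of its machines errs on some input. This error depends on finitely many bits of the set, and can be verified from them with oracle $Z$. By Lemma~\ref{tree}, every finite assignment therefore has a finite extension that forces an error of any given candidate, and such an extension can be found by exhaustive search. We build $G$ by treating the candidates in turn, also assigning the $i$-th string at stage $i$ if it is still unassigned.
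\end{proof}

\begin{corollary}
Above every set there is a set $X$ such that $X\not\equiv A^{(k)}$ for all $A$ and all $k\geq1$. In particular, some decidable NP-hard set is not polynomial-time Turing equivalent to any jump.
\end{corollary}

\begin{proof}
Take $X=G\oplus Z$. For the second claim, let $Z=\emptyset'$.
\end{proof}

\section{Bijective Inversions}

The proof above uses the fact that a deterministic reduction determines its own queries. A bijective reduction can instead guess the one relevant query among exponentially many. In this section we use this freedom to encode an arbitrary set $X$ into an oracle $A_X$. The construction has three parts:

\begin{enumerate}
\item each bit of $X$, and its negation, is stored in a large matrix as the presence or absence of a single empty row;
\item each formula has a long row, which contains a single $1$ if the formula is satisfiable and is empty otherwise;
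\item the entries that carry this information are placed at random, so that satisfiability over $A_X$ can be decided by looking at few of them.
\end{enumerate}

The third part has to hold for all $X$ at once, because the sets we invert are hard enough to compute the random choices. It is a switching lemma~\cite{hast}, which we prove by Razborov's encoding method~\cite{razb}. Storing the answers to a complete problem in a randomized region of its own oracle is also an established device; see for example~\cite{aik}. The obstacle specific to our setting is that the encoding saves nothing when it sets to $1$ an entry in the row of a formula. We deal with it by requiring each such $1$ to be accompanied by a certificate of satisfiability.

\subsection{Formal Definition of the Oracle}

Fix a set $B$, which is to be included in the oracle. A \emph{cell} is a string of length at least two. The cells $00x$ and $01x$ are \emph{data cells}, and the cells $1F$ are \emph{formula cells}. Let $L_c=2^{10|c|}$. For a string $j$ of length $10|c|$, \emph{row} $j$ of the cell $c$ is the set of the $L_c$ strings $1cjz$ with $|z|=10|c|$. A data cell has all $L_c$ rows, while a formula cell has only the row $j=0\cdots0$. The strings in the rows of $c$ are its \emph{positions}. They have length $21|c|+1$, and different cells have different positions.

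A \emph{layout} marks one position in each row and selects one row in each cell. The marked position of the selected row is the \emph{star} of the cell. In a random layout all these choices are uniform and independent. We identify a layout with the function $R:\{0,1\}^*\to\{0,1,*\}$ whose value is $*$ on the stars, $1$ on the other marked positions and on the strings $0u$ with $u\in B$, and $0$ elsewhere.

\begin{definition}
Given a layout $R$ and a set $X$, the set $A_X$ agrees with $R$ outside the stars, and:
\begin{enumerate}
\item the star of $00x$ is in $A_X$ if and only if $x\in X$;
\item the star of $01x$ is in $A_X$ if and only if $x\notin X$;
\item the star of $1F$ is in $A_X$ if and only if $F\in A_X'$.
\end{enumerate}
\end{definition}

This is a definition by induction on length, since the satisfiability of $F$ only depends on strings shorter than $F$.

\begin{lemma}\label{easy}
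For every layout and every $X$ it holds that $B\leq A_X$, $X\leq_U A_X'$ and $\up^{A_X}=\np^{A_X}$. Whether $u\in A_X$ only depends on the restriction of $X$ to the strings shorter than $u$.
\end{lemma}

\begin{proof}
The first claim is immediate. The cell $01x$ has exactly one row disjoint from $A_X$ if $x\in X$, and none otherwise. A guessed row is checked by one query to $A_X'$. The cell $00x$ does the same for $x\notin X$. The row of $1F$ contains exactly one element of $A_X$ if $F\in A_X'$, and none otherwise, so the complete set $A_X'$ is in $\up^{A_X}$. The last claim follows by induction on $|u|$.
\end{proof}

\subsection{Terms}

A \emph{literal} $(u,b)$ states that the string $u$ has truth value $b$ in the oracle. It \emph{contradicts} $R$ if $R(u)=1-b$. A set of literals is true in an oracle if all its elements are.

Choose truth values for the variables of a formula $F$ and for its occurrences of $O$ so that $F$ evaluates to true. Each occurrence then has a string $u$ of argument values and a chosen value $b$. The set of these literals $(u,b)$ is a \emph{basic term} of $F$. Clearly, $F\in A'$ if and only if some basic term of $F$ is true in $A$. A string that is not a formula has no basic terms.

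\begin{definition}[Term]
A \emph{claim on $H$} is a literal $(u,1)$ where $u$ is a position of the formula cell $1H$. A \emph{term} of $F$ is the union of a basic term of $F$ and, for each claim on some $H$ in this basic term, one term of $H$. The union must not contain two opposite literals.
\end{definition}

Terms do not depend on $R$ or $X$. By induction, the strings in a term of $F$ are shorter than $F$, and a term containing a claim on $H$ also contains a term of $H$. We fix an order on terms and one on literals.

\begin{lemma}\label{terms}
The following hold for every layout $R$ and all $X$ and $F$.
\begin{enumerate}
\item A term of $F$ has at most $2|F|$ literals, and the cells whose positions it mentions have total length at most $|F|/10$.
\item $F\in A_X'$ if and only if some term of $F$ is true in $A_X$.
\item A term that does not contradict $R$ but is false in $A_X$ contains a false literal that is on a star and is not a claim.
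\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $1+|u|$ over the literals of a basic term is at most $|F|$. The formulae it claims thus have total length at most $|F|/21$. By induction, the same sum over a term is at most $|F|+2|F|/21\leq2|F|$. Both bounds of the first point follow.

A true term contains a true basic term. Conversely, if a claim on $H$ is true in $A_X$ then $H\in A_X'$, and by induction $H$ has a true term. A true basic term can therefore be completed to a true term.

For the third point, take a false literal whose string is shortest. This string is a star, since the term does not contradict $R$. If the literal were a claim on $H$, then $H\notin A_X'$. The term of $H$ contained in the given term would then have a false literal on a shorter string.
\end{proof}

\subsection{Evaluation of Formulae}

We now describe how to decide whether $F_0\in A_X'$, where $n=|F_0|\geq3$. A cell is \emph{short} if $2^{|c|}\leq n$; there are fewer than $2n$ short cells. The procedure keeps a set of \emph{touched} cells and a \emph{table} of stars with their values. Both are shared by all recursive calls. Initially, the short cells are touched and the table holds their stars with their values in $A_X$. We then call $\eval(F_0)$, where $\eval(F)$ is as follows.

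\begin{enumerate}
\item Select the first term $T$ of $F$ that contradicts neither $R$ nor the table. If there is none, return $0$.
\item Touch all cells whose stars occur in $T$.
\item Go through these cells by increasing length, breaking ties lexicographically. If the star of a cell is not in the table, enter it. Its value is found by a query to $X$ for a data cell, and by calling $\eval(H)$ for a formula cell $1H$.
\item If $T$ does not contradict the table, return $1$. Otherwise, go back to Step 1.
\end{enumerate}

Each execution of Step 1 starts a \emph{round}, and rounds are numbered in the order in which they start. A round \emph{fails} if it goes back to Step 1. A cell is \emph{charged} in a round if it is touched there for the first time and the literal of $T$ on its star is not a claim. Short cells are never charged. Every other data cell is charged when it is first touched.

\begin{lemma}\label{rounds}
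The procedure terminates and decides whether $F_0\in A_X'$. An initial part of its run in which fewer than $4n$ cells are charged starts at most $5n^2$ rounds.
\end{lemma}

\begin{proof}
Recursive calls are on shorter formulae, and the term of a failed round is never selected again. The procedure therefore terminates. By induction and the second point of Lemma~\ref{terms}, all table entries and returned values are correct.

We claim that, whenever a round on $F$ starts, all touched cells of length at most $|F|$ have their stars in the table. Indeed, a touched cell missing from the table is either being processed or waiting in Step 3 of an unfinished enclosing round. That step proceeds by increasing length, and the cell it is processing is at least as long as $1F$.

Consider a failed round on $F$. By Lemma~\ref{terms}, its term has a false literal that is not a claim and is on the star of a cell of length at most $|F|$. This star was not in the table at Step 1, or the term would not have been selected. By the claim, its cell was untouched. Every failed round thus charges a cell in its Step 2.

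Let $\Lambda$ be the total length of the formulae of the rounds started in the given part of the run. The initial round and the rounds that follow a failure contribute at most $4n\cdot n$. Every other round is the first of a recursive call. The calls made directly by a round on $F$ have total length at most $|F|/10$. Hence $\Lambda\leq4n^2+\Lambda/10$, and the number of rounds is at most $\Lambda\leq5n^2$.
\end{proof}

\subsection{Counting the Bad Layouts}

A layout is \emph{bad} for $F_0$ if, for some set $X$, the run on $F_0$ charges at least $4n$ cells.

\begin{lemma}\label{switch}
A random layout is bad for a given string $F_0$ of length $n\geq3$ with probability at most $2^{-2n}$.
\end{lemma}

\begin{proof}
Only the cells of length at most $n$ matter. Let $\Omega$ be the finite set of their layouts, and let $s=4n$. We give every bad $R\in\Omega$ a code from which it can be recovered.

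\medskip\noindent\emph{Encoding.}
Choose an $X$ witnessing that $R$ is bad. Let $c_1,\ldots,c_s$ be the first $s$ charged cells, those of one round being taken in the order of Step 3. Obtain $R^*$ from $R$ by replacing the star of each $c_i$ with the value required by the term that charged it. The code consists of $R^*$, the values in $A_X$ of the stars of the short cells, and the following data for each $i$:
\begin{enumerate}
\item the number of the round that charges $c_i$;
\item the index, in the term of that round, of the literal on the star of $c_i$;
\item the value of this star in $A_X$.
\end{enumerate}
Fewer than $s$ cells have been charged when the round that charges $c_s$ starts. By Lemmas~\ref{rounds} and~\ref{terms}, there are at most $5n^2\cdot2n\cdot2=20n^3$ possibilities for each $i$.

\medskip\noindent\emph{Decoding.}
We replay the run, whose initial table can be read from the code. We maintain a function $R^\circ$, which is $R^*$ with the stars of the cells charged so far restored. In Step 1 we use $R^\circ$ in place of $R$.

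This selects the same term $T$ as the original run. Indeed, $R^\circ$ is $R$ with some stars replaced by truth values, so every term discarded in the original run is discarded again. In particular, no term is selected if none was originally. Now suppose that $T$ mentions a star that is still replaced in $R^\circ$. Its cell is some $c_i$ that has not yet been charged. The cell is touched in this round, and can only be charged at its first touch, so it is charged in this round. Its value in $R^\circ$ is then the one $T$ requires. Thus $T$ does not contradict $R^\circ$, and is selected.

The round numbers and the indices now identify the stars of the cells $c_i$ charged in this round, and we restore them. If $c_s$ is among these cells, then $R^\circ=R$ and we stop. Otherwise, all stars of $R$ occurring in $T$ are now stars of $R^\circ$, and the replay continues. It does not need $X$: every data cell whose value is requested is one of $c_1,\ldots,c_{s-1}$, and that value is in the code.

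\medskip\noindent\emph{Counting.}
A data cell with $L=L_c$ has $L^{L+1}$ layouts. Replacing its star with $1$ gives one of $L^L$ patterns. Replacing it with $0$ gives one of $L\cdot L^{L-1}$ patterns. A formula cell has $L$ layouts. If it is charged, the literal on its star is not a claim, so the star is replaced with $0$ and a single pattern results. For a given set $C$ of $s$ cells, the number of possible functions $R^*$ is therefore at most $|\Omega|\prod_{c\in C}2/L_c$.

The cells of $C$ are not short, and
\[
\sum_{c\ \mathrm{not\ short}}\frac{2}{L_c}
\leq\sum_{m:\,2^m>n}2\cdot2^{-9m}\leq4n^{-9}.
\]
Summing over $C$ gives at most $|\Omega|(4n^{-9})^s$ functions $R^*$. The fraction of bad layouts is thus at most
\[
2^{2n}\,(20n^3\cdot4n^{-9})^{4n}\leq2^{2n}\,2^{-4n}=2^{-2n},
\]
because $80n^{-6}\leq1/2$ for $n\geq3$.
\end{proof}

\subsection{Choice of the Layout}

In order to iterate the construction without collapsing the hierarchy, we also need $\p\neq\np$ over every $A_X$. A deterministic machine is a \emph{finder} for $A$ if, given the name $(c,j)$ of a row that intersects $A$, it queries its oracle $A$ on an element of this intersection. If $\p^A=\np^A$, prefix search gives a polynomial-time finder.

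\begin{lemma}\label{finder}
Let $M$ be a deterministic oracle machine with a polynomial clock, and let $\varepsilon>0$ be rational. The layouts for which $M$ is a finder for some $A_X$ are contained in an event of probability less than $\varepsilon$. This event depends on finitely many cells, and can be computed from $M$, $\varepsilon$ and $B$.
\end{lemma}

\begin{proof}
For a large $n$, run $M$ on the first $2^n+1$ rows of the data cell $0^n$, omitting repeated queries. With any oracle, this makes at most $2^{2n}$ queries. Call a cell \emph{large} if its length exceeds $n/2$, and call \emph{hit} a query to a marked position of a large cell. At most one of these rows is disjoint from $A_X$, so a finder for $A_X$ makes at least $2^n$ hits.

Fix values $\tau$ for the stars of the cells that are not large, and a sequence $\eta$ of $2^n$ bits. Consider the run in which the $i$-th hit is answered by $\eta_i$ and all other queries according to $R$ and $\tau$, stopping at hit number $2^n$. Our event is that this hit is reached for some $\tau$ and $\eta$. It contains the layouts of the statement, as we may take $\tau$ and $\eta$ from the run with $A_X$.

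For fixed $\tau$ and $\eta$, condition on the cells that are not large and on which earlier queries were hits. In a row of a large cell that has not been hit, the mark is uniform among the unqueried positions. The next query is thus a hit with probability at most $1/(2^{5n}-2^{2n})\leq2^{-4n}$. The probability of $2^n$ hits is then at most $(2^{2n}\,2^{-4n})^{2^n}$. There are at most $2^{2\cdot2^n}$ choices of $\tau$ and $\eta$. The event has probability at most $2^{(2-2n)2^n}$, which is less than $\varepsilon$ for large $n$.
\end{proof}

\begin{theorem}\label{yes}
For every set $B$ there are a set $Z$, computable from $B$, and a map $X\mapsto A_X$ such that, for every set $X$:
\begin{enumerate}
\item $B\leq A_X$;
\item $X\leq_U A_X'$ and $A_X'\leq X\oplus Z$;
\item $\p^{A_X}\neq\up^{A_X}=\np^{A_X}$;
\item whether $u\in A_X$ only depends on the restriction of $X$ to the strings shorter than $u$.
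\end{enumerate}
In particular, $A_X'\equiv_U X$ for every $X$ above $Z$.
\end{theorem}

\begin{proof}
For each $n\geq3$, the event that the layout is bad for some string of length $n$ has probability at most $2^{-n}$ by Lemma~\ref{switch}. Enumerate the clocked machines as $M_3,M_4,\ldots$, and take for $M_i$ the event of Lemma~\ref{finder} with $\varepsilon=2^{-i}$. The probabilities of all these events add up to at most $1/2$, so some layout $R$ avoids them all.

Such a layout can be computed from $B$ by the method of conditional expectations. Each event depends on finitely many cells and is computable from $B$, and the tails of the series have computable bounds. Given the layout of finitely many cells, the sum of the conditional probabilities is therefore a real number computable from $B$. If it is less than $1$, some layout of the next cell keeps it less than $1$, and we can find one. No event holds in the limit, since its conditional probability would eventually be $1$.

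Let $Z$ encode, bit by bit, three functions: $R$ itself; the function giving the star of each cell; and the function that maps a formula and a table to the outcome of Step 1. Their outputs have polynomial length. They are computable from $R$ and do not depend on $X$.

We show that $A_X'\leq X\oplus Z$. On an input of length $n\geq3$, the initial table is filled by increasing length of the cells. Data cells take one query to $X$. The formula of a short formula cell has fewer than $\log_2 n$ variables and only involves shorter cells, so it is decided by trying all assignments. We then run $\eval$. Since $R$ is not bad, Lemma~\ref{rounds} bounds the number of rounds by $5n^2$. The table has polynomial size, and each round takes polynomial time with oracle $X\oplus Z$, not counting its recursive calls. Strings of length less than three are handled by a finite table.

No $A_X$ has a polynomial-time finder, so $\p^{A_X}\neq\np^{A_X}$. The remaining claims are Lemma~\ref{easy}.
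\end{proof}

\section{Hierarchies and Translations}

In this section we iterate the inversion, and apply the result to default logic.

\subsection{From One Level to All Levels}

Let $Z_0$ and $\Phi_0$ be the set and the map given by Theorem~\ref{yes} for $B=\emptyset$. Inductively, let $Z_{i+1}$ and $\Phi_{i+1}$ be those for $B=Z_i$. Each $Z_i$ is decidable, and every set in the range of $\Phi_{i+1}$ is above $Z_i$.

\begin{lemma}\label{tower}
Let $k\geq1$. If $A_k$ is above $Z_{k-1}$ and $A_i=\Phi_i(A_{i+1})$ for all $i<k$, then $A_0^{(i)}\equiv_U A_i$ for all $i\leq k$. Moreover, the first $k$ levels of the hierarchy are unambiguous over $A_0$.
\end{lemma}

\begin{proof}
For $i<k$ the set $A_{i+1}$ is above $Z_i$, so $A_i'\equiv_U A_{i+1}$. If $A_0^{(i)}\equiv_U A_i$, Lemma~\ref{count} gives $A_0^{(i+1)}\equiv A_i'\equiv_U A_{i+1}$. This proves the first claim by induction. For $i<k$ we then have $\np^{A_0^{(i)}}=\np^{A_i}=\up^{A_i}=\up^{A_0^{(i)}}$.
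\end{proof}

Taking $A_k=X$ shows that every iterated jump can be inverted.

\begin{corollary}\label{shift}
For every $k\geq1$ and every $X$ above the decidable set $Z_{k-1}$, there is a set $A$ over which the first $k$ levels are unambiguous and such that $A^{(k)}\equiv_U X$. In particular, $\sharpp^{A^{(k)}}=\sharpp^X$ and $\Sigma_{k+j}^A=\Sigma_j^X$ for all $j\geq1$.
\end{corollary}

The sequence of inversions does not need to have a last element.

\begin{theorem}\label{all}
There is a set $A$ such that, for every $k\geq0$,
\[
\up^{A^{(k)}}=\Sigma_{k+1}^A\neq\Sigma_{k+2}^A.
\]
\end{theorem}

\begin{proof}
By the last point of Theorem~\ref{yes}, the equations $A_i=\Phi_i(A_{i+1})$ determine the strings of length $n$ of all sets $A_i$ from their shorter strings. They therefore have a simultaneous solution for all $i\geq0$. Let $A=A_0$. Lemma~\ref{tower} applies for every $k$, so all levels are unambiguous and $\Sigma_{k+1}^A=\np^{A_k}$. Since $A_k'\leq A_{k+1}\oplus Z_k\leq A_{k+1}$, we obtain
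\[
\Sigma_{k+1}^A=\np^{A_k}\subseteq\p^{A_{k+1}}\subsetneq\np^{A_{k+1}}=\Sigma_{k+2}^A.\qedhere
\]
\end{proof}

\subsection{From Constrained and Rational to Reiter}
\label{translations}

To transfer these results to default logic we need to relate translations and unambiguity over an oracle. One direction of the next lemma is Liberatore's argument~\cite{libe}. The other represents accepting computations by Reiter extensions, as in a theorem stated by Marek and Remmel~\cite{mare}.

\begin{lemma}\label{link}
Over any set $A$, a polynomial-time bijective faithful translation from constrained to Reiter default logic exists if and only if the second level is unambiguous. The same holds for rational default logic.
\end{lemma}

\begin{proof}
Assume that a translation exists. The validity of $\exists x_1\ldots x_n\forall y_1\ldots y_n.F$ over $A$ is complete for $\np^{A'}$. Liberatore associates with this sentence the theory with background $\top$ and defaults
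\[
\frac{:x_i}{a\to x_i},\quad
\frac{:\neg x_i}{a\to\neg x_i}\quad(1\leq i\leq n),\qquad
\frac{a\to F:\neg a\wedge b}{\neg a\wedge b},\qquad
\frac{:\neg a\wedge\neg b}{\neg a\wedge\neg b}.
\]
In both semantics, an extension uses exactly one of the last two defaults. The first of them can be used exactly when a consistent choice of literals on the $x_i$ entails $F$. The theory thus has one extension containing $b$, namely $Cn(\neg a\wedge b)$, if the sentence is valid, and none otherwise. The same is true of its translation. A Reiter extension determines the set of defaults of its process, and whether a set of defaults can be ordered into such a process is decided greedily in $\p^{A'}$. Guessing this set and checking that the extension contains $b$ is a $\up^{A'}$ algorithm.

Conversely, assume $\np^{A'}=\up^{A'}$, and let $D=\{d_1,\ldots,d_m\}$. The \emph{name} of an extension $E$ of $\langle D,W\rangle$ is the string $e$ such that $e_i=1$ exactly when $\cons(d_i)\in E$. The name determines $E$ as the closure of $W$ and these consequences. Whether $e$ names an extension is in $\np^{A'}$, by guessing a process. There is therefore a polynomial-time verifier with oracle $A'$ that accepts $(D,W,e,y)$ for exactly one $y$ if $e$ is a name, and for none otherwise. We may assume that the length of $y$ and the number of queries only depend on the size of the theory.

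Let $u$ be a tuple of new variables representing $e$, $y$ and a sequence of oracle answers. By Property~\ref{cook}, we can write formulae $\varphi(u,v)$ and $\psi(u,w)$, where $v$ and $w$ are also new, such that for each value of $u$:
\begin{itemize}
\item $\varphi$ is satisfiable exactly when the verifier accepts with these answers and every query answered $1$ is in $A'$;
\item $\psi$ is satisfiable exactly when some query answered $0$ is in $A'$.
\end{itemize}
Call a value of $u$ \emph{right} if it makes $\varphi$ satisfiable and $\psi$ unsatisfiable. The right values are in bijection with the extensions of $\langle D,W\rangle$. The translated theory has background $W$ and the following defaults, where $g$ is new, $u_j$ ranges over $u$ and $1\leq i\leq m$:
\[
\frac{:u_j}{u_j},\quad\frac{:\neg u_j}{\neg u_j},\quad
\frac{:\varphi}{g},\quad\frac{:\neg g}{\bot},\quad\frac{:\psi}{\bot},\quad
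\frac{e_i:\top}{\cons(d_i)}.
\]
The process of a Reiter extension chooses a value for $u$ and does not constrain $v$ or $w$. The two defaults concluding $\bot$ must be inapplicable. Hence $g$ is derived, which requires $\varphi$ to be satisfiable, and $\psi$ is unsatisfiable. The value of $u$ is therefore right, and the extension is the closure of this value, $g$, and the original extension named by $e$. Conversely, for each right value this closure is an extension: apply the choices, then $\frac{:\varphi}{g}$, then the last defaults for $e_i=1$. Its restriction to the original alphabet is the extension named by $e$.
\end{proof}

\begin{theorem}\label{defaults}
The following hold for polynomial-time bijective faithful translations from constrained or rational default logic to Reiter default logic.
\begin{enumerate}
\item There is a set over which both translations exist and the polynomial hierarchy is infinite.
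\item For every $X$ above $Z_1$, there is a set $A$ over which both exist and such that $\Sigma_{j+2}^A=\Sigma_j^X$ for all $j\geq1$.
\item There is a set over which $\up=\np$ but neither translation exists.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims follow from Lemma~\ref{link}, using Theorem~\ref{all} and Corollary~\ref{shift} with $k=2$, respectively.

For the third, by Lemma~\ref{link} and Corollary~\ref{shift} with $k=1$ it is enough to find a set $X=Y\oplus Z_0$ with $\np^X\neq\up^X$. This is a standard diagonalization. The number of accepting computations of a machine on $0^n$ is a real polynomial in the $2^n$ bits of $Y$ of length $n$, whose degree is at most the running time. The disjunction of these bits has degree $2^n$. We can therefore build $Y$ by finite extensions so that, for each clocked machine, the two quantities differ for some $n$. The set of the strings $0^n$ such that $Y$ has an element of length $n$ is then in $\np^X$ but not in $\up^X$.
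\end{proof}

\section{Conclusions}

We have shown that Friedberg's inversion theorem has no deterministic polynomial-time analogue for the NP-jump, however hard the sets considered, but has a bijective one above a decidable set. Deterministic machines can thus tell the jumps apart from the other hard oracles. Nondeterministic, unambiguous and counting machines cannot: any relation among their classes that holds for all jumps holds for all sufficiently hard oracles.

Bijective translations among default logics fall in the second case, since they are governed by the number of accepting computations. Over one oracle the polynomial-time translations from constrained and rational to Reiter default logic exist while the hierarchy is infinite. Over another they do not exist, although $\up=\np$. Proving that they exist, proving that they do not, and deriving a collapse from their existence all require an argument that fails once an arbitrary connective is added to the language.

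Two questions remain. One is the existence of these translations in ordinary propositional default logic. The other is the complexity of the base of the inversion: we have only shown that it can be decidable, and do not know whether every NP-hard set is bijectively equivalent to a jump.

\end{document}
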